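\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Demp}{D_{\mathrm{emp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\heading}[1]{\medskip\noindent\textbf{#1.}}

\title{A Short, Elementary Proof of the Augmented Distillation Bound\\
via Paired Samples and Posterior Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small model can be taught to imitate a large one on a dataset enlarged by
running a Gibbs sampler from each training point. Fakoor et al.\ bounded the
error of such a student using multi-task learning theory and covering numbers.
Their derivation additionally assumes that the new samples are independent of
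the old ones and that the sampler's bias is small. We give a short proof that
needs neither assumption. It treats each training point and its Gibbs sample
as one observation, and it controls the student class by revealing a maximizer
one random coordinate at a time. Beyond basic probability, we quote only
Sauer's lemma and the bounded differences inequality. The resulting bound is
slightly stronger than the original, has explicit constants, and holds for any
number of Gibbs steps.
\end{abstract}

\section{Introduction}

Distillation replaces an accurate but expensive predictor, the \emph{teacher},
with a cheap \emph{student} fit to its outputs \cite{bucilua,hinton}. When
inputs are scarce, it helps to synthesize more of them. The FAST-DAD method of
Fakoor, Mueller, Erickson, Chaudhari and Smola \cite{fakoor} does so by taking
$k$ Gibbs steps from each of the $n$ training points. Their main theorem
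\cite[Theorem~2]{fakoor} says that, with probability at least $1-\delta$, the
student's population loss exceeds its loss on the augmented data by at most
\begin{equation}\label{eq:original}
\sqrt{\frac{4V(c+\Delta_k)-\log\delta}{n}}+\Delta_k .
\end{equation}
Here $V$ measures the complexity of the students, $c$ is a constant, and
$\Delta_k$ is the total variation by which $k$ steps move the data distribution.

\heading{Motivation}
Two things make \eqref{eq:original} look hard to prove. The $2n$ samples are
neither independent nor identically distributed, and there is no factor
$\log n$ next to $V$, which a single union bound would leave behind. The first
obstacle disappears if we count chains rather than samples, since the $n$
chains are i.i.d. The second is usually met by constructing nets and bounding
their sizes. We show that conditional expectations can take the place of the
nets, and that the chain rule for entropy then bounds their accuracy.

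This note contributes the following:
\begin{enumerate}\itemsep0pt
\item We prove \eqref{eq:original} for all $n$, $k$ and $\delta$, with $V$ the
VC dimension of the loss class and $c=32$.
\item We remove $\Delta_k$ from the square root and divide the additive
$\Delta_k$ by four.
\item We prove the necessary VC estimate directly, so that no generalization,
covering or packing bound is taken on trust.
\end{enumerate}

\section{Related Work}

The only proof of \eqref{eq:original} that we know is the original one, which
combines Baxter's multi-task bound \cite{baxter} with a covering bound of
Haussler. Later work establishes different guarantees for distillation with
augmentation \cite{hsu} and for stable algorithms trained on generated data
\cite{zheng}. Closest to our handling of dependence are Chen, Dobriban and Lee
\cite{chen}. Like us, they average the loss over the augmentations of each point
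and then apply the standard symmetrization and concentration argument
\cite{bartlett}. Their augmentations come from a group action rather than a
Markov chain.

Up to its constant, our Lemma~\ref{lem:signs} is classical. It is normally
obtained by proving a packing bound and chaining over nets
\cite{dudley,haussler}, and the simplified treatment of VC sampling bounds by
Csik\'os and Mustafa \cite{csikos} retains both stages. We instead combine
three ideas from elsewhere. Haussler, Kearns and Schapire \cite{hks} bounded
Bayesian prediction error through entropy and Sauer's lemma; this is the
argument behind \eqref{eq:accuracy}. Inequality \eqref{eq:increment} is a
variant of the selection-bias bound of Russo and Zou \cite{russo}. Summing such
bounds across scales is the method of \cite{asadi,zhou}. Posterior means also
appear in Zadik's proof of the majorizing measure theorem \cite{zadik}, and
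they serve as the links of a chain in \cite{comparison}. Those two papers
observe a vector through Gaussian noise. We observe some of its coordinates,
which allows Sauer's lemma to be applied directly. The passage from sets to
real-valued losses through level sets follows Baraud \cite{baraud}.

\section{From Distillation to Random Signs}\label{sec:setup}

We keep the notation of \cite{fakoor}. Let $X_n=(x_1,\dots,x_n)$ be drawn
i.i.d.\ from a distribution $p$ on $\X$. Fix a teacher $f$, a class $\G$ of
students and a discrepancy $d$, and suppose that each loss
$h_g(x):=d(f(x),g(x))$ takes values in $[0,1]$. For a distribution $\mu$ and a
finite list $S$ of points, counted with multiplicity, write
\[
D(f,g,\mu)=\E_{x\sim\mu}\,h_g(x),\qquad
\Demp(f,g,S)=\frac1{|S|}\sum_{x\in S}h_g(x).
\]
Logarithms are natural. As is customary, suprema over $\G$ are assumed
measurable.

\heading{Complexity}
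The hypothesis in \cite{fakoor} is that $\G$ has bounded complexity under the
loss, which their proof measures by VC dimension. We state it as follows: there
is an integer $V\ge1$ such that, for each $t\in[0,1]$, the family
\begin{equation}\label{eq:vc}
\bigl\{\{x:h_g(x)>t\}:g\in\G\bigr\}
\quad\text{has VC dimension at most } V .
\end{equation}
This is implied by either of the usual definitions for real-valued functions,
namely that the subgraphs of the $h_g$, or all their level sets together, have
VC dimension at most $V$.

\heading{Tools}
We quote two textbook facts.
\begin{itemize}\itemsep0pt
\item \emph{Sauer's lemma} \cite{sauer}. If $A\subseteq\{0,1\}^n$ has VC
dimension at most $V$, then on any list of $m\ge V$ coordinates, repetitions
allowed, its members show at most $(em/V)^V$ patterns.
\item \emph{Bounded differences} \cite{mcdiarmid}. If $\Phi$ is a function of
$n$ independent variables and changing any one of them changes $\Phi$ by at
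most $1/n$, then $\Phi\le\E\Phi+\sqrt{\log(1/\delta)/(2n)}$ with probability at
least $1-\delta$.
\end{itemize}
The complexity of $\G$ will enter only through the extent to which a VC class
can correlate with random signs.

\begin{lemma}[Correlation with Random Signs]\label{lem:signs}
Let $A\subseteq\{0,1\}^n$ be nonempty with VC dimension at most $V$, and let
$\sigma$ be uniform on $\{-1,1\}^n$. Then
$\E\max_{a\in A}\ip{a}{\sigma}\le4\sqrt{Vn}$.
\end{lemma}

\begin{proof}
Let $a$ be a maximizer, chosen as a function of $\sigma$. Independently of
$\sigma$, draw i.i.d.\ uniform indices $I=(I_1,I_2,\dots)$ from
$\{1,\dots,n\}$. Define the first $m$ revealed bits, the posterior mean of $a$,
and its error by
\[
Y_m=(a(I_1),\dots,a(I_m)),\qquad b_m=\E[a\mid I,Y_m],\qquad
v_m=\E\|a-b_m\|_2^2 .
\]
The errors $v_m$ are nonincreasing, and $v_m=\sum_i\E\,b_m(i)(1-b_m(i))\le n/4$.
For $m\ge V$ put $L_m=V\log(em/V)$. By Sauer's lemma, $Y_m$ takes at most
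$e^{L_m}$ values once $I$ is given.

\emph{The posterior mean is accurate.} Given $(I,Y_j)$, the next bit
$a(I_{j+1})$ is Bernoulli with mean $\beta=b_j(I_{j+1})$. Its entropy is at
least $2\beta(1-\beta)$, because $\log(1/t)\ge1-t$. Since $a$ is independent of
$I$, the vector $b_j$ depends only on $(I_1,\dots,I_j,Y_j)$, so it is
independent of $I_{j+1}$ and $\E\,\beta(1-\beta)=v_j/n$. The chain rule for the
Shannon entropy $H$ now gives, for $m\ge V$,
\begin{equation}\label{eq:accuracy}
L_m\ \ge\ H(Y_m\mid I)\ =\ \sum_{j=0}^{m-1}H\bigl(a(I_{j+1})\mid I,Y_j\bigr)
\ \ge\ \sum_{j=0}^{m-1}\frac{2v_j}{n}\ \ge\ \frac{2m}{n}\,v_m .
\end{equation}

\emph{Its increments correlate weakly with $\sigma$.} Let $0\le\ell<m$ with
$m\ge V$, and put $u=b_m-b_\ell=\E[a-b_\ell\mid I,Y_m]$. Then
$\E\|u\|_2^2\le v_\ell$, and given $I$ the vector $u$ has at most $e^{L_m}$
possible values. Every fixed vector $w$ satisfies
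$\E\exp(\lambda\ip{w}{\sigma}-\lambda^2\|w\|_2^2/2)\le1$ for $\lambda>0$,
because $\cosh t\le e^{t^2/2}$. Conditioning on $I$ and summing over the
possible values of $u$, we obtain
\[
\E\exp\bigl(\lambda\ip{u}{\sigma}-\lambda^2\|u\|_2^2/2\bigr)\le e^{L_m}.
\]
Jensen's inequality yields $\E\ip{u}{\sigma}\le L_m/\lambda+\lambda v_\ell/2$,
and optimizing $\lambda$ gives
\begin{equation}\label{eq:increment}
\E\ip{b_m-b_\ell}{\sigma}\le\sqrt{2L_mv_\ell}.
\end{equation}

\emph{Adding the increments.} For $j\ge4$ let $m_j=4^jV$. Then
$L_{m_j}=V(1+j\log4)\le2jV$, so $v_{m_j}\le nj4^{-j}$ by \eqref{eq:accuracy}.
In particular $b_{m_j}\to a$ in mean square. Also $\E\ip{b_0}{\sigma}=0$, since
$b_0=\E a$ is constant. Summing \eqref{eq:increment} along $0,m_4,m_5,\dots$
and using $2\sqrt{j(j+1)}\le2j+1$, we conclude that
\[
\E\ip{a}{\sigma}
\le\sqrt{2\cdot8V\cdot\frac n4}+\sum_{j\ge4}\sqrt{4(j+1)V\cdot nj4^{-j}}
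\le\Bigl(2+\sum_{j\ge4}\frac{2j+1}{2^j}\Bigr)\sqrt{Vn}
=\frac{27}{8}\sqrt{Vn}.\qedhere
\]
\end{proof}

The lemma involves no data distribution. We can therefore apply it to the real
and to the synthetic points separately, however the two are coupled.

\section{The Distillation Bound via Paired Samples}

Let $T_q^k$ be the $k$-step transition kernel of a Gibbs sampler with stationary
distribution $q$, including any random choice of the order of the features.
From each $x_i$ we run one chain, with its own randomness, to obtain $x_i'$.
Write $X_n'=(x_1',\dots,x_n')$. Each $x_i'$ has law $T_q^kp$, and in the
normalization of \cite{fakoor},
\[
\Delta_k=\|T_q^kp-p\|_{\mathrm{TV}}=2\sup_B|T_q^kp(B)-p(B)| .
\]
As in the original proof, the teacher and the kernel are fixed objects;
Appendix~\ref{app:proof} explains why the statement requires this. The argument
has three steps:
\begin{enumerate}\itemsep0pt
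\item Regard the augmented dataset as $n$ i.i.d.\ pairs $(x_i,x_i')$.
\item Bound the expected uniform deviation by giving each pair one random sign
and using Lemma~\ref{lem:signs}.
\item Apply bounded differences to the pairs.
\end{enumerate}

\begin{theorem}[Augmented Distillation]\label{thm:main}
Suppose the losses take values in $[0,1]$ and satisfy \eqref{eq:vc}. For every
$n\ge1$, $k\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
all $g\in\G$ satisfy
\begin{equation}\label{eq:main}
D(f,g,p)\le\Demp(f,g,X_n\cup X_n')
+\sqrt{\frac{128V-\log\delta}{n}}+\frac{\Delta_k}{4}.
\end{equation}
In particular, on this event any minimizer $g^*$ of $\Demp(f,g,X_n\cup X_n')$
obeys the bound of \cite[Theorem~2]{fakoor} with $c=32$:
\[
D(f,g^*,p)\le\Demp(f,g^*,X_n\cup X_n')
+\sqrt{\frac{4V(c+\Delta_k)-\log\delta}{n}}+\Delta_k .
\]
\end{theorem}

The three steps are carried out in Appendix~\ref{app:proof}. They use nothing
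about $T_q^k$ except that it is a Markov kernel.

\heading{Relation to the original proof}
The argument in \cite{fakoor} views $X_n$ and $X_n'$ as two tasks with $n$
examples each. To invoke a multi-task bound, it assumes that $k$ is large enough
to make the two datasets independent. It then covers $\G\times\G$ in a metric
that depends on both distributions, compares this metric with the one induced
by $p$, and expands the covering bound to first order, assuming that $\Delta_k$
is much smaller than the covering radius. This comparison is what places
$\Delta_k$ under the square root. Grouping the same points into $n$ pairs makes
all of these steps unnecessary.

\section{Discussion}

We have derived the FAST-DAD guarantee from the independence of the chains and
one estimate for random signs. The proof (i) needs no mixing, so it covers the
single Gibbs round favored in the experiments of \cite{fakoor}, (ii) allows a
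bias of any size, (iii) constructs no nets, and (iv) applies to every student,
including one found by inexact optimization. Like the original bound,
\eqref{eq:main} limits what augmentation can cost. Neither bound shows that
augmentation lowers the student's error, for which the evidence in
\cite{fakoor} is experimental.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

It suffices to prove \eqref{eq:main}. The second assertion follows from it
because $128=4\cdot32$ and $\Delta_k\ge0$.

\begin{proof}
\emph{Step 1: pairs.} The pairs $z_i=(x_i,x_i')$ are i.i.d. Define
\[
\bar h_g(z_i)=\frac{h_g(x_i)+h_g(x_i')}{2},\qquad
\Phi=\sup_{g\in\G}\Bigl(\E\bar h_g(z_1)-\frac1n\sum_{i=1}^n\bar h_g(z_i)\Bigr).
\]
The empirical average here is exactly $\Demp(f,g,X_n\cup X_n')$. The identity
$h_g=\int_0^1\mathbf 1\{h_g>t\}\,dt$ shows that
$\E h_g(x_1')\ge\E h_g(x_1)-\Delta_k/2$, so
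$\E\bar h_g(z_1)\ge D(f,g,p)-\Delta_k/4$. Hence, for all $g\in\G$,
\begin{equation}\label{eq:split}
D(f,g,p)\le\Demp(f,g,X_n\cup X_n')+\Phi+\Delta_k/4 .
\end{equation}

\emph{Step 2: signs.} Fix any points $y_1,\dots,y_n\in\X$. By \eqref{eq:vc}, for
each $t$ the vectors $(\mathbf 1\{h_g(y_i)>t\})_{i\le n}$, $g\in\G$, form a set
of VC dimension at most $V$. The same identity and Lemma~\ref{lem:signs} give
\begin{equation}\label{eq:rad}
\E_\sigma\sup_g\sum_i\sigma_ih_g(y_i)
\le\int_0^1\E_\sigma\sup_g\sum_i\sigma_i\mathbf 1\{h_g(y_i)>t\}\,dt
\le4\sqrt{Vn}.
\end{equation}
Let $(\tilde z_i)$ be an independent copy of $(z_i)$, with $\sigma$ independent
of both. By Jensen's inequality, and because exchanging any $z_i$ with
$\tilde z_i$ preserves the joint law,
\begin{align*}
n\,\E\Phi
&\le\E\sup_g\sum_i\bigl(\bar h_g(\tilde z_i)-\bar h_g(z_i)\bigr)
 =\E\sup_g\sum_i\sigma_i\bigl(\bar h_g(\tilde z_i)-\bar h_g(z_i)\bigr)\\
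&\le2\,\E\sup_g\sum_i\sigma_i\bar h_g(z_i)
 \le\E\sup_g\sum_i\sigma_ih_g(x_i)+\E\sup_g\sum_i\sigma_ih_g(x_i')
 \le8\sqrt{Vn}.
\end{align*}
The last inequality is \eqref{eq:rad}, applied conditionally on the data.

\emph{Step 3: concentration.} Since $0\le\bar h_g\le1$, replacing one pair
changes $\Phi$ by at most $1/n$. By bounded differences and
$(s+t)^2\le2s^2+2t^2$, with probability at least $1-\delta$,
\[
\Phi\le8\sqrt{\frac Vn}+\sqrt{\frac{\log(1/\delta)}{2n}}
\le\sqrt{\frac{128V-\log\delta}{n}} .
\]
Substituting into \eqref{eq:split} proves \eqref{eq:main}.
\end{proof}

We close with three remarks, none of which is needed for the proof.

\heading{Other measures of complexity}
Condition \eqref{eq:vc} was used only to obtain \eqref{eq:rad}. The theorem
therefore holds for any class of $[0,1]$-valued losses whose empirical
Rademacher complexity is always at most $4\sqrt{V/n}$.

\heading{More synthetic data}
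If $s$ chains start from each $x_i$, let $z_i$ consist of $x_i$ and their $s$
endpoints, and let $\bar h_g$ average the $s+1$ losses. The same proof gives
\eqref{eq:main} for the enlarged dataset, with $s\Delta_k/(2s+2)$ in place of
$\Delta_k/4$.

\heading{Why the teacher and the sampler are fixed}
Both may be learned from separate data, on which we then condition. If either
may depend arbitrarily on $X_n$, then \eqref{eq:original} itself is false. Take
$p$ uniform on $[0,1]^2$, $\G=\{0\}$, $d(y,y')=|y-y'|$, and one Gibbs step that
resamples the first coordinate of $x=(x^1,x^2)$. With exact conditionals and the
teacher $f(x)=\mathbf 1\{x\notin X_n\}$, we have $D=1$ and $\Demp=1/2$ almost
surely. Alternatively, fix $f(x)=\mathbf 1\{x^1>1/2\}$. Let the sampler draw
$x^1$ uniformly from $[0,1/2]$ when $x^2$ is the second coordinate of a training
point, and uniformly from $[0,1]$ otherwise. Then $D=1/2$ while $\Demp\to1/4$.
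In both examples $\Delta_1=0$, so \eqref{eq:original} tends to zero as
$n\to\infty$ although the gap does not.

\end{document}
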